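# A Projection Proof for the Co-Regularization RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-regularization fits one function from each of two Reproducing Kernel Hilbert Spaces (RKHSs) and penalizes their disagreement on unlabeled data. Sindhwani and Rosenberg (2008) showed that this amounts to supervised learning in a single RKHS with an explicit kernel. We give a shorter, self-contained proof of their theorem in full. With one slack coordinate for each unlabeled example, the disagreement penalty becomes an orthogonality constraint in an ordinary direct sum of Hilbert spaces. The kernel then comes from the normal equations of a least squares problem, and the reproducing property follows from orthogonality. The proof needs no completeness lemma, no matrix inversion identity, and no advance knowledge of the kernel. It also covers any number of views and manifold regularization.

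## 1. Introduction

In multi-view semi-supervised learning, unlabeled data helps by exposing predictors that disagree with one another. Let $\mathcal H^1,\mathcal H^2$ be RKHSs of real functions on a set $\mathcal X$. Let $\{(x_i,y_i)\}_{i\in L}$ and $\{x_i\}_{i\in U}$ be finite labeled and unlabeled samples. *Co-regularization* charges a pair $(f^1,f^2)\in\mathcal H^1\times\mathcal H^2$ the penalty

$$
\Omega(f^1,f^2)=\gamma_1\|f^1\|_{\mathcal H^1}^2+\gamma_2\|f^2\|_{\mathcal H^2}^2+\mu\sum_{i\in U}\big[f^1(x_i)-f^2(x_i)\big]^2, \tag{1}
$$

where $\gamma_1,\gamma_2>0$ and $\mu\ge0$. It minimizes $\Omega$ plus the loss of the average $(f^1+f^2)/2$ on the labeled sample.

The method descends from co-training (Blum & Mitchell, 1998), and has been studied through Rademacher complexity (Rosenberg & Bartlett, 2007) and Gaussian processes (Yu et al., 2008). Its reduction to supervised learning in one RKHS is Theorem 2.2 of (Sindhwani & Rosenberg, 2008). The reduction was extended to many views in (Rosenberg et al., 2009), and a vector-valued alternative was developed in (Minh et al., 2016).

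The contribution of this paper is a simpler proof of that theorem. Section 2 states it and compares the proofs, and Appendix A contains the whole argument. Section 3 interprets the reduction in complexity geometrically. Section 4 applies the same argument to more views and other penalties.

The ingredients are classical. Adding a coordinate per example is a standard device for soft margins (Freund & Schapire, 1999; Shawe-Taylor & Cristianini, 2002). Describing the graph of an operator through its orthogonal complement goes back to (von Neumann, 1932). Our final step is the usual passage from a feature map to an RKHS (Aronszajn, 1950; Carmeli et al., 2010), which we prove in place. What we add is the observation that, in combination, these devices remove both lemmas of the original proof and its closing calculation.

## 2. The Co-Regularization RKHS

The loss depends on a pair only through its sum. It is therefore natural to work in $\tilde{\mathcal H}=\{f^1+f^2: f^1\in\mathcal H^1,\ f^2\in\mathcal H^2\}$ and to charge each function for its cheapest decomposition,

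$$
\|f\|_{\tilde{\mathcal H}}^2=\min_{f^1+f^2=f}\Omega(f^1,f^2). \tag{2}
$$

Standard kernel methods apply once Eqn. 2 is known to be an RKHS norm with a computable kernel.

**Definition 2.1 (RKHS).** *A Hilbert space $\mathcal H$ of real functions on $\mathcal X$ is an RKHS with kernel $k$ if, for each $z\in\mathcal X$, (a) $k(z,\cdot)$ belongs to $\mathcal H$, and (b) $\langle f,k(z,\cdot)\rangle_{\mathcal H}=f(z)$ for every $f\in\mathcal H$.*

### 2.1. Co-Regularization Kernels by Projection

Let $k^1,k^2$ be the kernels of $\mathcal H^1,\mathcal H^2$, and let $\mathbf k^v_{Ux}$ be the column vector $[k^v(x,x_i)]_{i\in U}$. Put

$$
s=\gamma_1^{-1}k^1+\gamma_2^{-1}k^2,\qquad
\mathbf d_x=\gamma_1^{-1}\mathbf k^1_{Ux}-\gamma_2^{-1}\mathbf k^2_{Ux},\qquad
S=[s(x_i,x_j)]_{i,j\in U}.
$$

**Theorem 2.2 (Sindhwani & Rosenberg, 2008).** *The matrix $H=(I+\mu S)^{-1}$ exists and is positive definite. The minimum in Eqn. 2 is attained, and under this norm $\tilde{\mathcal H}$ is an RKHS with kernel*

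$$
\tilde k(x,z)=s(x,z)-\mu\,\mathbf d_x^TH\mathbf d_z. \tag{3}
$$

The proof is in Appendix A. It uses only Definition 2.1, direct sums and orthogonal projections. The two spaces may overlap and have any dimension, and their Gram matrices may be singular.

The idea is to record the scaled disagreements $\xi_i=\sqrt\mu\,[f^1(x_i)-f^2(x_i)]$ as extra coordinates. Then $\Omega$ is the squared length of $(f^1,f^2,\xi)$, and the equation defining $\xi_i$ says that this triple is orthogonal to a certain vector $b_i$. The Gram matrix of the $b_i$ is $I+\mu S$. Eqn. 3 is what remains of the kernel $s$ after these vectors are projected out.

### 2.2. Comparison with Earlier Proofs

Sindhwani and Rosenberg build the disagreement penalty into an inner product on $\mathcal H^1\times\mathcal H^2$, and then check that Eqn. 3 reproduces. Table 1 shows what becomes of each of their steps.

*Table 1.* The two proofs of Theorem 2.2.

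| Step in the original proof | In Appendix A |
|---|---|
| Completeness under the coupled inner product, by Cauchy sequences (their Lemma A.1) | Not needed, since the direct sum is orthogonal |
| Closedness of the null space of the sum map | Not needed, since we use a closed span |
| Kernel and its components supplied in advance | Derived from the normal equations |
| Three identities for these components, one using matrix inversion (their Lemma A.2) | Not needed, since the components are never expanded |
| Expansion and cancellation to obtain the reproducing property | Immediate from orthogonality (Eqn. 9) |
| Transfer of the inner product from shortest decompositions | Kept |

Two other routes are available. One can apply the deformed kernel formula of (Sindhwani et al., 2005, Proposition 2.2) on two disjoint copies of $\mathcal X$ and then pass to sums. This leaves the completeness argument and the kernel computation inside the cited result. One can also recognize Eqn. 3 as the covariance of a sum of independent Gaussian processes, given noisy observations of their difference. This explains the formula, but a further argument is needed to identify the space and its norm.

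## 3. Positivity and Complexity Reduction

Appendix A constructs vectors $a_x$ with $\langle a_x,a_z\rangle=s(x,z)$, and their orthogonal projections $\phi_x$ onto a fixed subspace. Eqns. 8 and 9 give $\tilde k(x,z)=\langle\phi_x,\phi_z\rangle$, so $\tilde k$ is positive semidefinite by inspection. By orthogonality,

$$
s(x,z)-\tilde k(x,z)=\langle a_x-\phi_x,\ a_z-\phi_z\rangle .
$$

The Rademacher bounds of (Rosenberg & Bartlett, 2007; Sindhwani & Rosenberg, 2008) depend on the kernel through its trace on the labeled sample. Co-regularization thus lowers that trace by exactly $\sum_{i\in L}\|a_{x_i}-\phi_{x_i}\|^2$, the total squared length removed by the projection.

## 4. Multi-View and Manifold Regularization

Now take RKHSs $\mathcal H^1,\dots,\mathcal H^m$ on $\mathcal X$ with kernels $k^v$, parameters $\gamma_v>0$ and real weights $\theta_v$. Write $f^v(U)=[f^v(x_j)]_{j\in U}$, and let $K^v$ be the Gram matrix of $k^v$ on $U$. Any positive semidefinite quadratic form in $f^1(U),\dots,f^m(U)$ can be written as $\|\sum_vR_vf^v(U)\|^2$ for some $r\times|U|$ matrices $R_v$. The following is a form of the multi-view theorem of (Rosenberg et al., 2009). We rely on (Minh et al., 2016) for a description of that work and have not examined its proof.

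**Theorem 4.1.** *The functions $f=\sum_v\theta_vf^v$ with $f^v\in\mathcal H^v$ form an RKHS with norm and kernel*

$$
\|f\|^2=\min_{\sum_v\theta_vf^v=f}\ \sum_v\gamma_v\|f^v\|_{\mathcal H^v}^2+\Big\|\sum_vR_vf^v(U)\Big\|^2, \tag{4}
$$

$$
k(x,z)=\sum_v\theta_v^2\gamma_v^{-1}k^v(x,z)-\mathbf q_x^T(I+Q)^{-1}\mathbf q_z, \tag{5}
$$

*where $\mathbf q_x=\sum_v\theta_v\gamma_v^{-1}R_v\mathbf k^v_{Ux}$ and $Q=\sum_v\gamma_v^{-1}R_vK^vR_v^T$.*

*Proof.* Follow Appendix A with $w=(f^1,\dots,f^m,\xi)$, $\xi\in\mathbb R^r$, $\|w\|^2=\sum_v\gamma_v\|f^v\|^2_{\mathcal H^v}+\|\xi\|^2$ and $Tw=\sum_v\theta_vf^v$. For $x\in\mathcal X$ and $1\le i\le r$, take

$$
a_x=\Big(\big(\theta_v\gamma_v^{-1}k^v(x,\cdot)\big)_v,\ 0\Big),\qquad
b_i=\Big(\big(\gamma_v^{-1}\textstyle\sum_{j\in U}(R_v)_{ij}\,k^v(x_j,\cdot)\big)_v,\ -e_i\Big).
$$

Then $\langle w,a_x\rangle=(Tw)(x)$ and $\langle w,b_i\rangle=\big(\sum_vR_vf^v(U)\big)_i-\xi_i$, so on $\mathcal G$ the squared length is the expression minimized in Eqn. 4. The three inner products in Eqn. 7 become $\sum_v\theta_v^2\gamma_v^{-1}k^v(x,z)$, $(\mathbf q_z)_i$ and $(I+Q)_{ij}$. Hence $c=(I+Q)^{-1}\mathbf q_z$, and Eqn. 8 becomes Eqn. 5. The last step is unchanged. □

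For manifold regularization, take $m=1$ and $\theta_1=1$, let $U$ index all the examples, and let $R_1^TR_1$ be a positive multiple of the graph Laplacian. This recovers the RKHS of (Sindhwani et al., 2005).

## 5. Conclusion

The co-regularization kernel is obtained from a sum of kernels by projecting out one direction for each unlabeled example. This description yields the kernel formula, the norm and the reproducing property in one short argument, for two views or for many.

## A. Proof of Theorem 2.2

**The Slack Space** Let $\mathcal E$ be the Hilbert direct sum of triples $w=(f^1,f^2,\xi)\in\mathcal H^1\times\mathcal H^2\times\mathbb R^U$, with

$$
\|w\|^2=\gamma_1\|f^1\|^2_{\mathcal H^1}+\gamma_2\|f^2\|^2_{\mathcal H^2}+\|\xi\|^2,
$$

and write $Tw=f^1+f^2$. Let $(e_i)$ be the standard basis of $\mathbb R^U$. For $x\in\mathcal X$ and $i\in U$, put

$$
a_x=\Big(\tfrac{1}{\gamma_1}k^1(x,\cdot),\ \tfrac{1}{\gamma_2}k^2(x,\cdot),\ 0\Big),\qquad
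b_i=\Big(\tfrac{\sqrt\mu}{\gamma_1}k^1(x_i,\cdot),\ -\tfrac{\sqrt\mu}{\gamma_2}k^2(x_i,\cdot),\ -e_i\Big).
$$

Since $k^1$ and $k^2$ are reproducing,

$$
\langle w,a_x\rangle=(Tw)(x),\qquad
\langle w,b_i\rangle=\sqrt\mu\,\big[f^1(x_i)-f^2(x_i)\big]-\xi_i. \tag{6}
$$

Let $\mathcal G=\{b_i:i\in U\}^\perp$. By Eqn. 6, each pair $(f^1,f^2)$ extends to exactly one $w\in\mathcal G$, and this $w$ has $\|w\|^2=\Omega(f^1,f^2)$. So $T\mathcal G=\tilde{\mathcal H}$, and Eqn. 2 asks for the shortest $w\in\mathcal G$ with $Tw=f$.

**The Kernel** Taking $w=a_z$ and $w=b_j$ in Eqn. 6 gives

$$
\langle a_z,a_x\rangle=s(x,z),\qquad
\langle a_z,b_i\rangle=\sqrt\mu\,(\mathbf d_z)_i,\qquad
\langle b_j,b_i\rangle=(I+\mu S)_{ij}. \tag{7}
$$

The $b_i$ are linearly independent because their last components are. Hence their Gram matrix $I+\mu S$ is positive definite, and so is its inverse $H$.

By Eqn. 7, the vector $\phi_z=a_z-\sum_jc_jb_j$ lies in $\mathcal G$ exactly when $(I+\mu S)c=\sqrt\mu\,\mathbf d_z$. We therefore take $c=\sqrt\mu\,H\mathbf d_z$, and find

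$$
(T\phi_z)(x)=\langle\phi_z,a_x\rangle=s(x,z)-\mu\,\mathbf d_x^TH\mathbf d_z=\tilde k(z,x). \tag{8}
$$

Every $w\in\mathcal G$ is orthogonal to the $b_j$, so

$$
\langle w,\phi_z\rangle=\langle w,a_z\rangle=(Tw)(z)\qquad\text{for all } w\in\mathcal G,\ z\in\mathcal X. \tag{9}
$$

**The Norm and the Reproducing Property** Let $\mathcal W\subseteq\mathcal G$ be the closed span of all the $\phi_z$. By Eqn. 9, two elements of $\mathcal G$ have the same image under $T$ if and only if they have the same orthogonal projection onto $\mathcal W$. Hence each $f\in\tilde{\mathcal H}$ has exactly one preimage $w_f$ in $\mathcal W$. It is the projection of every preimage of $f$ in $\mathcal G$, and so it is the shortest of them.

Thus $f\mapsto w_f$ is a linear bijection of $\tilde{\mathcal H}$ onto $\mathcal W$, and $\langle f,g\rangle_{\tilde{\mathcal H}}=\langle w_f,w_g\rangle$ makes $\tilde{\mathcal H}$ a Hilbert space with the norm of Eqn. 2. Finally, Eqns. 8 and 9 are the two conditions of Definition 2.1:

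$$
\text{(a)}\quad \tilde k(z,\cdot)=T\phi_z\in\tilde{\mathcal H},\qquad\qquad
\text{(b)}\quad \langle f,\tilde k(z,\cdot)\rangle_{\tilde{\mathcal H}}=\langle w_f,\phi_z\rangle=f(z).\qquad\square
$$
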